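# HOMOGENEOUS BARRIER-PROJECTIVE METHODS WITHOUT A LOGARITHMIC POTENTIAL HAVE EXPONENTIALLY COMPLEX TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

Barrier-projective methods are studied for linear constraints over a product of copies of a convex cone, with the same homogeneous barrier matrix on each factor. It is proved that, unless the inverse of this matrix is the Hessian of a logarithmically homogeneous function, following the trajectory from a standard starting point takes exponentially many straight steps in the worst case. For matrices whose ellipsoids of a fixed radius lie in the cone, this gives a necessary and sufficient condition for polynomial complexity. It is also proved that a smooth, tame (o-minimal) diffeomorphism of Euclidean space onto the interior of a cone, with a homogeneous barrier matrix, can escape the exponential bound only if the cone is an orthant.

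## INTRODUCTION

Evtushenko and Zhadan [1] remove a constraint $x\in\Pi$ by a substitution $x=\xi(y)$ and apply gradient projection in the variables $y$. In the original variables, all that remains of the substitution is the barrier matrix $G=JJ^\top$, where $J$ is the Jacobian matrix of $\xi$. Dikin's affine scaling [2] corresponds to $x^i=\exp y^i$. The polynomial theory which grew out of Karmarkar's work [3]–[5] starts instead from a barrier function and takes $G$ to be its inverse Hessian. In the construction of [1], $G^{-1}$ need not be a Hessian at all. The convergence results of [1] are local, and do not show whether this freedom can yield globally efficient methods.

We answer this question for homogeneous matrices on cones. Our main result, Theorem 2, says that the trajectories are exponentially complex whenever $G^{-1}$ is not the Hessian of a logarithmically homogeneous function. Nothing is assumed about the behaviour of $G$ at the boundary. Thus the existence of such a function, which is an axiom of conic interior-point theory, is forced by any subexponential bound. For example, an arbitrarily weak coupling of two coordinates in Dikin's scaling makes it exponential on linear programs of polynomial bit size. Theorem 3 then shows that a smooth, tame, homogeneous change of variables onto the interior of a cone can avoid this bound only for an orthant. Semidefinite cones, second-order cones and non-simplicial polyhedral cones are all excluded.

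The closest earlier result known to us is due to Alvarez, Bolte and Brahic [6], who characterize Hessian metrics by the existence of a certain family of Lyapunov functions. This gives no lower bound for other metrics. The exponential examples in [7]–[10] concern methods which do have a barrier function. They need a starting point very near the boundary [7], exponentially many constraints [8], or coefficients of exponential bit size [9, 10]. Our examples need none of these. We drive one block of variables round a shrinking spiral, so that the circulation of $G^{-1}$ accumulates into an exponentially large force. The use of loops is borrowed from non-holonomic control [11]. The force then acts on a polyhedron of a kind familiar from parametric linear programming [12], built from the tent-map expansion of a parabola [13].

As in [9, 10, 14], complexity is the number of links in a polygonal line which stays in a wide neighbourhood of the trajectory. We make no claim about discrete schemes which leave that neighbourhood.

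## 1. THE COMPLEXITY OF A BARRIER-PROJECTIVE TRAJECTORY

Let $K\subset\mathbb E^q$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. We write $x\preceq y$ if $y-x\in K$. The Euclidean norm is denoted by $\|\cdot\|$.

**Definition 1.** *A homogeneous barrier matrix of degree $\kappa$ is a continuously differentiable field $G$ of symmetric positive definite matrices on $\operatorname{int}K$ such that $G(sx)=s^\kappa G(x)$ for $s>0$.*

We put
$$H=G^{-1},\qquad \|h\|_x^2=\langle H(x)h,h\rangle,\qquad |h|_x=\min\{s\ge0:-sx\preceq h\preceq sx\}.$$
The same notation is used on $\Pi=K^N$, where $G$ acts separately on each of the $N$ blocks. Consider the problem
$$Ax=b,\qquad x\in\Pi, \tag{1.1}$$
where $A$ has full row rank. The stable method of [1], with zero objective function, is
$$dx/dt=-\tau GA^\top(AGA^\top)^{-1}(Ax-b),\qquad x|_{t=0}=x_0=(e,\dots,e). \tag{1.2}$$
We call the problem *normalized* if $Ax_0\ne b$ and it has a solution $x_*\preceq2x_0$. This is the usual requirement that an infeasible starting point should dominate a solution. It can be met by scaling $b$.

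A point $x$ is *on level* $\lambda$ if $Ax-b=\lambda(Ax_0-b)$. At time $t$ the trajectory is on level $\lambda=\exp(-\tau t)$, and we denote it by $x(\lambda)$. Its velocity is $H$-orthogonal to $\ker A$. Equivalently, it has the least norm $\|\cdot\|_x$ among all velocities which change the level at the same rate.

The same curve is traced when the method of [1] minimizes the affine function $\lambda$ over the union of the levels. Our trajectories are therefore also those of linear minimization from an admissible starting point.

**Definition 2.** *Let $M\ge2$ and $l\ge1$. The corridor of width $M$ consists of the points $y$ which lie on a level $\lambda\in[2^{-l},1]$ and satisfy $x(\lambda)/M\preceq y\preceq Mx(\lambda)$. The complexity $T(M,l)$ is the least number of links in a polygonal line which joins the levels $1$ and $2^{-l}$ within this corridor. If the trajectory cannot be continued in $\operatorname{int}\Pi$ to level $2^{-l}$, we put $T(M,l)=\infty$.*

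**Definition 3.** *The matrix $G$ is polynomial if $T(2,l)$ is bounded by one polynomial in $N$ and $l$ for all normalized problems. It is exponential if, for every large integer $d$, there are a normalized problem with $N=O(d)$ and a number $l=O(d)$ such that*
$$T(2^d,l)\ge2^{d-8}. \tag{1.3}$$

**Definition 4.** *A logarithmic potential of $G$ is a function $F$ on $\operatorname{int}K$ such that $F_{xx}=H$ and $F(sx)=F(x)-\nu\ln s$ for some constant $\nu$.*

If such a function exists, differentiation gives $\kappa=2$ and
$$F_x(x)=-H(x)x,\qquad \|x\|_x^2=\nu. \tag{1.4}$$

**Lemma 1.** *Suppose that $\kappa=2$ and that $G$ has no logarithmic potential. Then there are an oriented triangular contour $\Gamma\subset\operatorname{int}K$ with a vertex at $e$, and a vector $h\in\operatorname{int}K$, such that*
$$\oint_{s\Gamma}\langle H(x)h,dx\rangle\ge1/s,\qquad s>0. \tag{1.5}$$

**Proof.** Suppose that $\oint H\,dx=0$ for every such contour. The integral of $H\,dx$ along the segment $[e,x]$ then has Jacobian matrix $H(x)$. As $H$ is symmetric, $H=F_{xx}$ for some $F$. By Euler's identity and the symmetry of third derivatives, $F_x+Hx$ is constant. We make it zero by subtracting a linear function from $F$. Then $\langle F_x,x\rangle$ is constant, so $F$ is a logarithmic potential.

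Hence $\oint_\Gamma H\,dx\ne0$ for some $\Gamma$. Choose $h\in\operatorname{int}K$ not orthogonal to this vector. Orienting $\Gamma$ and scaling $h$ gives (1.5) for $s=1$, and homogeneity gives the rest. □

**Condition 1.** *There is $c>0$ such that $\|h\|_x\ge c|h|_x$ for all $x$ and $h$. In other words, the ellipsoids $\{x+h:\|h\|_x\le c\}$ lie in $K$.*

Every self-concordant barrier satisfies this condition [4]. The next estimate is classical in substance [4, 5], and we prove it in the form needed here.

**Theorem 1.** *If $G$ has a logarithmic potential and satisfies Condition 1, then $T(2,l)=O(\sqrt N\,l)$ for all normalized problems.*

**Proof.** Sum $F$ over the blocks and put $\Psi(x)=F(x)-F(x_0)-\langle F_x(x_0),x-x_0\rangle$. By (1.2), $\Psi_x(x(\lambda))$ lies in the range of $A^\top$. Thus $x(\lambda)$ minimizes $\Psi$ on its level.

For $h\in\operatorname{int}\Pi$, the convex function $s\mapsto F(x+sh)$ tends to $-\infty$. Hence $F$ is non-increasing in the order $\preceq$. The point $\lambda x_0+(1-\lambda)x_*$ is on level $\lambda$ and lies between $\lambda x_0$ and $2x_0$. Using (1.4), we obtain
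$$\psi(\lambda):=\Psi(x(\lambda))\le N\nu\,[1+\ln(1/\lambda)].$$

The sublevel sets of $\Psi$ are bounded, since $\Psi$ is convex and has a non-degenerate minimum. On a segment $x_0+s(\bar x-x_0)$ ending at a boundary point $\bar x$, its second derivative is at least $c^2(1-s)^{-2}$. These sets are therefore compact in $\operatorname{int}\Pi$, and the trajectory exists for all $\lambda>0$.

Since $\Psi_x$ is in the range of $A^\top$ and $Ax'$ is constant, $\psi''=\|x'\|_x^2$. Also $\psi(1)=\psi'(1)=0$. With $\varepsilon=2^{-l-1}$, Taylor's formula gives $\int_\varepsilon^1(\lambda-\varepsilon)\psi''\,d\lambda=\psi(\varepsilon)$. By the Cauchy–Schwarz inequality,
$$c\int_{2\varepsilon}^1|x'|_x\,d\lambda\le[\psi(\varepsilon)\ln(1/\varepsilon)]^{1/2}=O(\sqrt N\,l).$$
Cut the trajectory into arcs on which $\int|x'|_x\,d\lambda\le\ln2$. Any two points $x,y$ of one arc satisfy $x\preceq2y$, so the chords lie in the corridor. □

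## 2. A FAMILY OF FOLDED POLYHEDRA

We specify a problem by writing its blocks as affine functions of $\lambda$ and of some free parameters. This affine map will be injective, and will take the value $x_0$ at $\lambda=1$ and the initial values of the parameters. Its image for $\lambda=0$ is taken as the set $\{Ax=b\}$. Its image for any other $\lambda$ is then the level $\lambda$. In proving (1.3), we may assume that the trajectory reaches level $2^{-l}$.

Multiplying $G$ by a constant does not change (1.2), so let $\|e\|_e=1$. A block of the form $se$ will be called the *scalar variable* $s$. Its metric is $s^{-\kappa}ds^2$. All our blocks will be scalar variables $s_i$, except for at most one block $v$.

The velocity is $H$-orthogonal to $\ker A$. Integrating this relation along the trajectory gives, for each parameter $\zeta$, the balance equation
$$\sum_i\gamma(s_i)\frac{\partial s_i}{\partial\zeta}=\Big\langle p,\frac{\partial v}{\partial\zeta}\Big\rangle,\qquad \gamma(s)=\int_s^1t^{-\kappa}dt,\qquad p=\int H(v)\,dv. \tag{2.1}$$
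The last integral is taken along the path which $v$ has travelled so far.

Fix $d\ge7$, and put $\delta=8^{-d}$ and $\sigma=2-4\delta$. For $z=(z_0,\dots,z_d)$ define
$$a_k^\pm=1-z_k\mp\sigma z_{k-1},\qquad a_k^0=1+z_k\quad(1\le k\le d),\qquad \ell(z)=\sum_{k=1}^d4^{-k}z_k.$$
The functions $a_k^\pm$ and $a_k^0$ will be called *walls*. They all equal $1$ at $z=0$.

**Lemma 2.** *Let $z$ be among the parameters of a problem. Suppose that, as $\lambda$ decreases over a subinterval of $[2^{-l},1]$, $z_0$ passes from below $7/16$ to above $15/32$. Suppose also that there are $B,\varepsilon>0$ such that the following hold on this subinterval whenever $7/16\le z_0\le15/32$.*

(a) *All walls are at least $-\delta$, and a fixed scalar variable lies between $\varepsilon a_d^+$ and $\varepsilon(a_d^++\delta)$.*

(b) *There are numbers $P>6\cdot4^dB$ and $u_k^\pm,u_k^0\ge-B$, each $u$ being at most $B$ if the corresponding wall is at least $\delta$, such that*
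$$u_k^++u_k^--u_k^0+\sigma(u_{k+1}^+-u_{k+1}^-)=4^{-k}P,\qquad1\le k\le d,\qquad u_{d+1}^\pm=0. \tag{2.2}$$

*Then (1.3) holds.*

**Proof.** By (a), $|z_k|\le1+\delta$. Call the index $k$ *tight* if
$$\min(a_k^+,a_k^-)=1-z_k-\sigma|z_{k-1}|<\delta.$$
For such an index, $a_k^0>2-\delta-\sigma(1+\delta)\ge\delta$, and so $u_k^0\le B$.

We show that every index is tight. Otherwise let $k$ be the last one which is not. Put $U_j=u_j^++u_j^-+2B\ge|u_j^+-u_j^-|$ for $j\le d$, and $U_{d+1}=0$. For $j>k$, (2.2) gives $U_j\le4^{-j}P+3B+2U_{j+1}$. Hence
$$2U_{k+1}\le4^{-k}P(1-2^{k-d})+6B(2^{d-k}-1).$$
At the index $k$, (2.2) gives $4^{-k}P\le3B+2U_{k+1}$. Together these inequalities imply $P\le6\cdot4^dB$, a contradiction.

Let $\phi(s)=1-2|s|$. Tightness gives $|z_k-\phi(z_{k-1})|\le6\delta$, so the iterates of $\phi$ satisfy
$$|z_{d-1}-\phi^{d-1}(z_0)|\le6\cdot2^{d-1}\delta<1/2.$$
The function $\phi^{d-1}$ takes the values $1$ and $-1$ alternately at the $2^{d-7}+1$ multiples of $2^{2-d}$ in $[7/16,15/32]$. Mark the levels at which $z_0$ first reaches these points.

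On the marked levels, $a_d^+$ is alternately less than $\delta$ and at least $\sigma-\delta>1$. Within the corridor of width $2^d$, the scalar variable in (a) is therefore alternately less than $2\cdot4^{-d}\varepsilon$ and at least $2^{-d}\varepsilon$. Both this variable and the level are affine along a link. Thus one link meets at most two marked levels, and (1.3) follows. □

If $\kappa\ne2$, a large force $P$ can be obtained simply by scaling the variables. Scaling here plays the part of the redundant constraints in [8].

**Lemma 3.** *A homogeneous barrier matrix of degree $\kappa\ne2$ is exponential.*

**Proof.** For an affine function $a(z)$, write $[a]_\varepsilon=\varepsilon a(z)+\lambda(1-\varepsilon a(0))$. Start from $z=0$, and use the scalar variables
$$[a]_{\varepsilon_1}\ \text{for each wall }a,\qquad[1+\ell]_{\varepsilon_2},\qquad1\pm z_0,\qquad[z_0-1/2]_{\varepsilon_3},$$
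where all $\varepsilon_i\le1/8$. The solution $z=(1/2,0,\dots,0)$ shows that the problem is normalized.

Let $\lambda\le\lambda_1:=\delta\varepsilon_1\varepsilon_2$. Then (a) holds, the walls are at most $5$, and $|\ell|<1/2$. Equation (2.1) gives (2.2) with
$$u=\varepsilon_1\gamma([a]_{\varepsilon_1})\ge0,\qquad B=\varepsilon_1\gamma(\varepsilon_1\delta),\qquad P\ge\varepsilon_2\gamma(2\varepsilon_2).$$
If $\kappa<2$, then $\gamma(s)=O(s^{-\alpha})$ as $s\to0$ for some $\alpha<1$, and we take $\varepsilon_1=2^{-Cd}$, $\varepsilon_2=1/8$. If $\kappa>2$, then $\gamma(s)$ has order $s^{1-\kappa}$, and we take $\varepsilon_1=1/8$, $\varepsilon_2=2^{-Cd}$. In both cases (b) holds for a large constant $C$.

The balance equation for $z_0$ is
$$\varepsilon_3\gamma([z_0-1/2]_{\varepsilon_3})=\gamma(1-z_0)-\gamma(1+z_0)+\sigma(u_1^+-u_1^-).$$
Suppose that $\varepsilon_3\le\lambda_1$ and $z_0(\lambda_1)\ge1/4$. Then the right-hand side is at least $\gamma(3/4)$, while the left-hand side is at most $\varepsilon_3\gamma(\lambda_1/2)$. This is impossible if $\varepsilon_3=2^{-C'd}$ with $C'$ large. Hence $z_0(\lambda_1)<1/4$.

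At $\lambda=\varepsilon_3/64$, positivity of the last variable gives $z_0>15/32$. Lemma 2 applies. □

## 3. BARRIER MATRICES WITHOUT A POTENTIAL

For $\kappa=2$, scaling does not change the metric. The large force must now be produced by the trajectory itself.

**Theorem 2.** *Every homogeneous barrier matrix which has no logarithmic potential is exponential.*

**Proof.** By Lemma 3 we may assume that $\kappa=2$, so that $\gamma(s)=1/s-1$. Take $\Gamma$ and $h$ from Lemma 1. Below, $n$ is a large integer chosen independently of $d$, and $C,c$ are positive constants which depend on neither $n$ nor $d$.

*Step 1. The problem.* Construct a polygonal spiral with vertices $w_0=e,w_1,\dots,w_m$ in stages $i=0,\dots,5d+3$. Stage $i$ consists of $n$ circuits of $2^{-i}\Gamma$, followed by the edge from $2^{-i}e$ to $2^{-i-1}e$. Put $\rho_j=2^{-i}$ if the edge $[w_{j-1},w_j]$ belongs to stage $i$, and put $\rho=\rho_m$. Then
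$$m=(3n+1)(5d+4),\qquad1/\rho=8\cdot32^d,\qquad\sum_{j\ge k}\rho_j\le Cn\rho_k,\qquad\sum_{j\le k}\rho_j^{-1}\le Cn/\rho_k.$$

The parameters are $\theta_1,\dots,\theta_m$, initially equal to $1$, and $z$, initially equal to $0$. Put
$$R_j=n^{2j-1},\quad R_*=n^{2m}/\rho,\quad r_j=\lambda R_j,\quad r_*=\lambda R_*,\quad a_*=1-8\ell(z),\quad\eta=r_*+z_0-1/2.$$
The one non-scalar block is
$$v=w_m+\sum_{j=1}^m\theta_j(w_{j-1}-w_j)+(a_*-\theta_1)h/n. \tag{3.1}$$
The scalar variables are the walls, $a_*$, $\eta/(R_*-1/2)$, and $n^3$ copies of each of
$$\theta_j,\qquad2-\theta_j,\qquad(r_j-\theta_j)/(R_j-1),\qquad1\le j\le m.$$

Initially every block equals $e$. For $\lambda=0$, $\theta=0$ and $z=(1/2,0,\dots,0)$, every block lies between $0$ and $2e$ when $n$ is large. Thus the problem is normalized, and $N=O(d)$ for fixed $n$.

Positivity of the scalar variables gives
$$0<\theta_j<\min(2,r_j),\qquad|z_0|<2,\qquad|z_k|<1\ \ (k\ge1),\qquad0<a_*<4.$$
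In particular, $\eta\ge3/2$ and $r_*/\eta\le3$ whenever $r_*\ge4$. We write $\Delta_j=\partial v/\partial\theta_j$, so that $\|\Delta_j\|\le C\rho_j$.

Put $\Lambda_k=[n^{-2k},n^{-2k+2}]$ and $\lambda_1=n^{-2m}$. As $\lambda$ decreases over $\Lambda_k$, $r_k$ falls from $n$ to $1/n$, while
$$r_j\le n^{1-2(k-j)}\ \ (j<k),\qquad r_j\ge n^{2(j-k)-1}\ \ (j>k). \tag{3.2}$$
The parameters $\theta_j$ are thus pushed towards zero one after another. For $\lambda\ge\lambda_1$ we have $r_*\ge1/\rho\ge4$.

*Step 2. Balance and velocity.* Equation (2.1) for $\theta_j$ reads
$$\frac1{\theta_j}-\frac1{2-\theta_j}=\frac1{r_j-\theta_j}-\frac1{R_j-1}+\frac{\langle p,\Delta_j\rangle}{n^3}. \tag{3.3}$$
Take the scalar product of the equations for $z$ with $\hat z-z$, and write $\hat a=a(\hat z)$. This gives
$$\sum_a\Big(\frac{\hat a}a-1-\hat a+a\Big)+\Big(\frac1\eta-\frac1{R_*-1/2}\Big)(\hat z_0-z_0)=\frac{\langle p,h\rangle}n(\hat a_*-a_*),$$
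where the sum is over the walls and $a_*$.

We use the two points $\hat z=(0,1/2,0,\dots,0)$ and $\hat z=(1/2,0,\dots,0)$. For each of them, all but at most six terms of the sum have $\hat a=1$ and are non-negative. The other terms have $0\le\hat a\le2$ and are at least $-3$. At the first point $\hat a_*=0$, and at the second $\hat z_0-z_0=r_*-\eta$. We obtain, respectively,
$$\langle p,h\rangle a_*\le Cn\qquad\text{if }r_*\ge4, \tag{3.4}$$
$$r_*/\eta\le C(1+\|p\|). \tag{3.5}$$

Let a dot denote $d/d\ln\lambda$. The squared norm of the velocity is
$$\|\dot v\|_v^2+\sum_a(\dot a/a)^2+(r_*+\dot z_0)^2/\eta^2+n^3\sum_jQ_j(\dot\theta_j),$$
where
$$Q_j(s)=\frac{s^2}{\theta_j^2}+\frac{s^2}{(2-\theta_j)^2}+\frac{(r_j-s)^2}{(r_j-\theta_j)^2}.$$
The minimizer $s_j$ of $Q_j$ lies in $[0,r_j]$, and $s_j\le2/r_j$ if $r_j\ge4$. Hence $s_j\le16\min(r_j,1/r_j)$.

The actual velocity has no greater norm than the velocity with $\dot\theta_j=s_j$ and $\dot z=0$. Since $Q_j(\dot\theta_j)\ge Q_j(s_j)$, it follows that
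$$\|\dot v\|_v^2+(\dot a_*/a_*)^2\le\Big\|\sum_js_j\Delta_j\Big\|_v^2+(r_*/\eta)^2. \tag{3.6}$$
By (3.2) and the inequality $\rho_j\le2^{|j-k|}\rho_k$, the Euclidean norm of $\sum s_j\Delta_j$ is at most $C\rho_k$ on $\Lambda_k$. For $\lambda\le\lambda_1$ it is at most $C\rho$.

*Step 3. Comparison of integrals.* Let $K_0$ be the convex cone generated by $\Gamma$ and $h$. Suppose that $\bar v\in K_0\setminus\{0\}$ and that $\|v-\bar v\|/\|\bar v\|$ is sufficiently small. By homogeneity and compactness, the eigenvalues of $H(v)$ lie between $c\|\bar v\|^{-2}$ and $C\|\bar v\|^{-2}$. The derivatives of $H$ at $v$ are bounded by $C\|\bar v\|^{-3}$.

Consider two Lipschitz paths with $\bar v\in K_0$, $\|\bar v\|\ge c\varrho$ and $\|v-\bar v\|\le\beta\varrho$. Here $\varrho$ is constant, while $\beta$ is small and may vary. The identity
$$H(v)\,dv-H(\bar v)\,d\bar v=[H(v)-H(\bar v)]\,dv+d[H(\bar v)(v-\bar v)]-[dH(\bar v)](v-\bar v)$$
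gives
$$\Big\|\int H(v)\,dv-\int H(\bar v)\,d\bar v\Big\|\le\frac C\varrho\Big(\max\beta+\int\beta\,\frac{\|dv\|+\|d\bar v\|}{\|\bar v\|}\Big). \tag{3.7}$$

*Step 4. The block $v$ follows the spiral.* We claim that, with $\beta=n^{-1/2}$ and $1\le k\le m$,
$$\operatorname{dist}(v(\lambda),[w_{k-1},w_k])\le\beta\rho_k\ \text{ on }\Lambda_k,\qquad\|v(n^{-2k})-w_k\|\le\beta\rho_k. \tag{3.8}$$
Suppose that the first inequality has held down to the current value $\lambda\in\Lambda_k$, and that the second holds for all earlier intervals. We shall deduce (3.8) at $\lambda$ with $C/n$ in place of $\beta$. Since $v(1)=w_0$ and $\rho_{k+1}\ge\rho_k/2$, the claim will follow by continuity when $n$ is large.

By (3.6), $\|\dot v\|\le C\rho_j$ on the part of $\Lambda_j$ already traversed. The path of $v$ over this part therefore has length at most $C\rho_j\ln n$. In particular, the current interval contributes at most $C\ln n/\rho_k$ to $\|p\|$.

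On a completed interval $\Lambda_j$, apply (3.7) with $\bar v$ equal to the projection of $v$ onto the edge $[w_{j-1},w_j]$. Then $\|d\bar v\|\le\|dv\|$, and the integral along $\bar v$ depends only on its end points. Thus the increment of $p$ differs from the integral of $H\,dx$ along that edge by at most $Cn^{-1/2}\ln n/\rho_j$.

Now sum over the edges. By (1.5), each complete circuit of stage $i$ contributes at least $2^i$ to the integral of $\langle Hh,dx\rangle$. The connecting edges and the unfinished circuit contribute $O(1/\rho_k)$. Consequently
$$\|p\|\le Cn/\rho_k,\qquad\langle p,h\rangle\ge n(1/\rho_k-1)-C\sqrt n\,\ln n/\rho_k.$$
After stage $0$ this gives $\langle p,h\rangle\ge n/(4\rho_k)$, and (3.4) then gives $a_*\le C\rho_k$. During stage $0$ the last inequality follows from $a_*<4$.

It remains to estimate the $\theta_j$. The left-hand side of (3.3) has the sign of $1-\theta_j$ and modulus at least $2|1-\theta_j|$. Hence
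$$|1-\theta_j|\le C/r_j+C/n^2\quad(j>k),\qquad0<\theta_k\le1+C/n.$$
For $j<k$ we use $\theta_j<r_j$. Together with (3.2), these bounds give
$$\sum_{j<k}\rho_j\theta_j+\sum_{j>k}\rho_j|1-\theta_j|\le C\rho_k/n.$$
Substitution in (3.1) yields
$$\|v-w_k-\theta_k(w_{k-1}-w_k)\|\le C\rho_k/n.$$
Moreover, $\theta_k<1/n$ at $\lambda=n^{-2k}$. This proves the claim. In particular, at $\lambda=\lambda_1$,
$$\langle p,h\rangle\ge n/(4\rho),\qquad\|p\|\le Cn/\rho,\qquad a_*\le C\rho. \tag{3.9}$$

*Step 5. The accumulated force persists.* For $\lambda\le\lambda_1$, put $\bar v=w_m+a_*h/n$. Since $\theta_j<r_j$, we have
$$\|v-\bar v\|\le C\rho r_m,\qquad r_m\le1/n,\qquad\|\bar v\|\ge c(\rho+a_*/n).$$
The point $\bar v$ moves on a fixed half-line. Therefore
$$\Big\|\int H(\bar v)\,d\bar v\Big\|\le C\int_0^\infty(\rho+s)^{-2}ds=C/\rho.$$
By (3.6), $(\|\dot v\|+\|\dot{\bar v}\|)/\|\bar v\|\le C(1+r_*/\eta)$. Now (3.7) gives
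$$\|p(\lambda)-p(\lambda_1)\|\le\frac C\rho\Big(1+\int_\lambda^{\lambda_1}r_m\,(1+r_*/\eta)\,d\ln\lambda\Big). \tag{3.10}$$

The range $r_*\ge4$ contributes at most $4/n$ to this integral. Since $r_m=r_*\rho/n$, the integral of $r_m\,d\ln\lambda$ over the range $r_*<4$ is at most $4\rho/n$. As long as the left-hand side of (3.10) is at most $n/\rho$, (3.5) and (3.9) give $r_*/\eta\le Cn/\rho$. The right-hand side of (3.10) is then at most $C/\rho$.

For large $n$, continuity shows that this bound holds throughout. Hence
$$\langle p,h\rangle\ge n/(8\rho),\qquad\lambda\le\lambda_1. \tag{3.11}$$
We now fix $n$.

*Step 6. Application of Lemma 2.* If $z_0\ge7/16$, then $a_1^+>0$ gives $z_1<1/8+2\delta$. Since $\ell<z_1/4+1/12$, it follows that
$$a_*>1/12-4\delta>1/13.$$
For large $d$, (3.9) therefore shows that $z_0(\lambda_1)<7/16$. At $\lambda=1/(32R_*)$, the inequality $\eta>0$ gives $z_0>15/32$.

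Hypothesis (a) holds with $\varepsilon=1$. Equation (2.1) for $z_1,\dots,z_d$ is (2.2), with
$$u=1/a-1,\qquad B=8^d,\qquad P=8\,[\langle p,h\rangle/n-\gamma(a_*)].$$
When $z_0\ge7/16$, (3.11) gives $P\ge8\cdot32^d-96>6\cdot4^dB$. Thus (b) holds as well. Lemma 2 gives (1.3) with $l=\log_2(32R_*)=O(d)$. □

In this construction the trajectory does exist for all $\lambda>0$. The estimates keep $p$ bounded and $v$ in a compact subset of $\operatorname{int}K$. Pairing (2.1) with the displacement from $x(\lambda)$ to $\lambda x_0+(1-\lambda)x_*$ then bounds $\sum_i\lambda/s_i$, so no scalar variable can vanish at a positive level.

Theorems 1 and 2 give the following criterion.

**Corollary 1.** *A homogeneous barrier matrix which satisfies Condition 1 is polynomial if it has a logarithmic potential, and exponential otherwise.*

The proof of Theorem 2 used only one non-scalar block. All the other variables had Dikin's metric $s^{-2}ds^2$. This has a consequence for linear programming.

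**Corollary 2.** *Fix $\varepsilon\ne0$, and transform the non-negative orthant by*
$$x^2=\exp(y^2+\varepsilon y^1),\qquad x^i=\exp y^i\quad(i\ne2).$$
*For every large $d$, (1.3) holds with $l=O(d)$ for a normalized problem with $O(d)$ variables and rational data of bit size polynomial in $d$. With $\varepsilon=0$, the same problems have $T(2,l)=O(d^{3/2})$.*

**Proof.** On the first two coordinates, $H_{11}=(1+\varepsilon^2)/(x^1)^2$ and $H_{12}=-\varepsilon/(x^1x^2)$. Thus $\partial H_{11}/\partial x^2\ne\partial H_{12}/\partial x^1$, and there is no potential. Use these coordinates as the block $v$, with $\Gamma$ and $h$ rational. Every coefficient in Step 1 then has $O(d)$ bits. The last assertion follows from Theorem 1. □

By (1.4), a matrix with a logarithmic potential is determined by the vector field $H(x)x$. On the semidefinite cone, consider the barrier matrices of degree $2$ which satisfy $G(X)X^{-1}=X$. Among them, $G(X)U=XUX$ is polynomial and every other one is exponential. An example of the second kind is $G(X)U=(X^2U+UX^2)/2$.

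## 4. CONES WHICH ADMIT A POLYNOMIAL TRANSFORMATION OF SPACE

We return to matrices of the form $G(\xi(y))=J(y)J^\top(y)$. The quadratic transformation of [1] has $\kappa=1$, and is covered by Lemma 3. We now consider transformations onto the interior of the cone.

A map is called *tame* if it is definable in an o-minimal expansion of the real field [15]. This includes every map given by a finite formula in algebraic operations, $\exp$ and $\ln$. Besides the elementary closure properties of definable sets, we use two facts.

- A definable function of one variable is eventually monotone [15].
- Every o-minimal structure has an o-minimal expansion, its Pfaffian closure, which defines every smooth function on $\mathbb E^q$ whose gradient is definable [16].

**Theorem 3.** *Let $\xi:\mathbb E^q\to\operatorname{int}K$ be a tame $C^\infty$ diffeomorphism whose barrier matrix is homogeneous. If $K$ is not linearly isomorphic to an orthant, this matrix is exponential. For the orthant, the transformation $x^i=\exp y^i$ satisfies these assumptions and its matrix is polynomial.*

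**Proof.** The last assertion follows from Theorem 1. Suppose that $G$ is not exponential. By Theorem 2 it has a logarithmic potential $F$, so the metric $H$ is both flat and Hessian. Such metrics are known to satisfy the associativity equations [17]. Steps 1 and 2 construct the corresponding canonical coordinates [18], which in our case are global.

*Step 1. Commuting matrices.* For $a\in\mathbb E^q$, let $\partial_a$ denote the directional derivative in $y$, and put $S_a=J^{-1}\partial_aJ$. Symmetry of the second derivatives of $\xi$ gives $S_ab=S_ba$. The map $F_x\circ\xi$ has Jacobian matrix $HJ=J^{-\top}$, and symmetry of its second derivatives gives $S_a^\top b=S_b^\top a$. Hence $\langle S_ab,c\rangle$ is symmetric in all three arguments.

The identity $\partial_a\partial_bJ=\partial_b\partial_aJ$ reads
$$S_aS_b-S_bS_a+\partial_aS_b-\partial_bS_a=0.$$
Its skew-symmetric and symmetric parts give
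$$S_aS_b=S_bS_a,\qquad\partial_aS_b=\partial_bS_a. \tag{4.1}$$

By (1.4), the vector $E=J^{-1}\xi$ also equals $-J^\top F_x(\xi)$. Differentiating these two expressions gives $\partial_aE=a-S_aE$ and $\partial_aE=S_aE-a$. Thus $E$ is constant and $S_E=I$.

*Step 2. Canonical coordinates.* By (4.1), there is at each point an orthonormal basis $o_1,\dots,o_q$ with $S_ao_i=\omega_i(a)o_i$ for all $a$. For $j\ne i$, symmetry gives $\omega_i(o_j)=\langle S_{o_i}o_i,o_j\rangle=0$. Also $\omega_i(E)=1$. Choosing the sign of $o_i$, we therefore have
$$\omega_i(a)=\langle o_i,a\rangle/\langle o_i,E\rangle,\qquad0<\langle o_i,E\rangle\le\|E\|. \tag{4.2}$$
The forms $\omega_i$ are distinct, so the vectors $o_i$ are locally smooth and unique up to order. As $\mathbb E^q$ is simply connected, they can be numbered globally. Their graphs are the connected components of a definable set, so they are definable.

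We have $\partial_a[\omega_i(b)]=\langle(\partial_aS_b)o_i,o_i\rangle$. By (4.1), each $\omega_i$ is closed, and so $\omega_i=dt_i$ for a smooth function $t_i$. By (4.2), the inverse Jacobian matrix of the map $y\mapsto t$ has norm at most $\|E\|$. Hadamard's global inverse function theorem shows that this map is a diffeomorphism of $\mathbb E^q$. It is definable in the Pfaffian closure.

In the coordinates $t$ we have $\partial J/\partial t_i=Jo_io_i^\top$. For every fixed vector $w$, it follows that
$$\frac{\partial}{\partial t_i}\|J^\top w\|^2=2\langle o_i,J^\top w\rangle^2,\qquad\sum_i\frac{\partial}{\partial t_i}\|J^\top w\|^2=2\|J^\top w\|^2. \tag{4.3}$$
Thus $\|J^\top w\|$ is non-decreasing in each $t_i$. It is multiplied by $\exp s$ when $s$ is added to every $t_i$.

*Step 3. Decaying linear functions.* Fix $j$, let $e_j$ be the $j$th coordinate vector, and consider the ray $t=-se_j$, $s\ge0$. Along it the orthogonal matrix $O=(o_1,\dots,o_q)$ is definable and bounded. Its entries are eventually monotone, so the matrix $V=(dO/ds)^\top O$ is integrable on $[0,\infty)$.

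The functions $Z(s)=\exp(s)\,O^\top J^\top w$, $w\in\mathbb E^q$, are exactly the solutions of
$$dZ/ds=(Q+V)Z,\qquad Q=I-e_je_j^\top.$$
Following Levinson's argument [19], consider the equation
$$Z(s)=e_j-\int_s^\infty\exp[(s-r)Q]\,V(r)Z(r)\,dr.$$
The matrix exponential here has norm at most $1$. On a half-line where $\int\|V\|<1$, the right-hand side is therefore a contraction on bounded continuous functions. Its fixed point is a bounded non-zero solution of the differential equation.

Hence there is a vector $w_j\ne0$ with $\|J^\top w_j\|\le C\exp(-s)$ on the ray. Given any $t$, raise every coordinate except $t_j$ to $\max_it_i$ and use (4.3). This gives $\|J^\top w_j\|\le C\exp t_j$ everywhere. Since $x=JE$,
$$|\langle w_j,x\rangle|\le C\|E\|\exp t_j,\qquad x\in\operatorname{int}K. \tag{4.4}$$

*Step 4. The boundary of the cone.* Let $\bar x$ be a boundary point of $K$. Suppose that all the $t_j$ are bounded below on the segment $[e,\bar x)$. By (4.3), $J^{-1}$ is bounded there. The preimage of the segment under $\xi$ then has finite length and converges. This places $\bar x$ in $\xi(\mathbb E^q)=\operatorname{int}K$, a contradiction.

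Thus some $t_j$ tends to $-\infty$ along a sequence converging to $\bar x$, and (4.4) gives $\langle w_j,\bar x\rangle=0$. The boundary of $K$ is therefore contained in the $q$ hyperplanes $w_j^\perp$.

It follows that $K$ is a union of closures of the regions into which these hyperplanes divide $\mathbb E^q$. Since $K$ contains no line, the $w_j$ are linearly independent, and the regions are orthants in the coordinates $\langle w_j,x\rangle$. Two different closed orthants together contain a coordinate axis. Hence $K$ is a single orthant. □

Theorem 3 applies, for example, to the parametrizations $X=\exp Y$ and $X=L\operatorname{diag}(\exp y)L^\top$ of positive definite matrices of order at least two, where $Y$ is symmetric and $L$ is unit lower triangular. Both barrier matrices are exponential. We do not know whether tameness can be omitted from the theorem.
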